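\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[section]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Qb}{\overline{\mathbb{Q}}_p}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\GL}{GL}
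\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lc}{lc}

\newcommand{\mainTheorem}{Let $p$ be any prime, and let $M\in\M_n(\Zp)$ be any matrix, given modulo $p^N$. The randomized Algorithm~\ref{alg:main} uses
\[ \Ot(n^\omega N\log p+n^2\log^2p) \]
bit operations. With probability at least $9/10$ it returns integer matrices $T$ and $U$ such that $T$ is in block Schur form, $U\in\GL_n(\Zp)$, and $MU=UT+O(p^N)$. The probability that it returns anything other than such a pair or \texttt{Fail} is at most $p^{-N}$.}

\newcommand{\hardTheorem}{Fix a prime $p$ and an integer $N\geq3$. It is NP-complete to decide, for an integer matrix $M$, whether $MU=UT+O(p^N)$ for some $U\in\GL_n(\Zp)$ and some upper triangular $T$. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial time algorithm finds such a pair from $M\bmod p^N$, even if $M$ is promised to be nilpotent.}

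\newcommand{\triProp}{Let $B\in\M_n(\Zp)$ be given modulo $p^P$, where $P\geq\log_2 2n$. A Las Vegas algorithm computes a matrix $X$ and a tridiagonal matrix $J$, with entries in $\Z[1/p]$ of $O(P)$ digits, such that
\[ XJX^{-1}=B+O(p^P),\qquad \norm{X},\ \norm{X^{-1}}\leq p^{O(P)}. \]
It also computes $\chi_J$ exactly. Its expected cost is $\Ot(n^\omega P\log p)$.}

\begin{document}
\title{$p$-adic block Schur forms in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p$-adic $QR$-algorithm of Kulkarni and Vaccon computes a Schur form of an $n\times n$ matrix over $\Zp$ to $N$ digits in $O(n^3\log N)$ arithmetic operations, provided that the characteristic polynomial modulo $p$ is square-free and split. We remove both hypotheses and lower the exponent. For every prime and every matrix, a Monte Carlo algorithm computes a block Schur form, with irreducible blocks and backward error $O(p^N)$, in $\Ot(n^\omega N\log p+n^2\log^2p)$ bit operations. In contrast, we show that deciding whether a fully triangular form exists modulo $p^3$ is NP-complete.
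\end{abstract}
\maketitle

\section{Introduction}

A finite precision eigenvalue algorithm is usually asked for the exact answer to a nearby problem. Over the complex numbers, this is possible for every input in nearly the time of a matrix product \cite{BGKS}. Over $\Qp$ there is an additional obstacle. The eigenvalues generate extensions of large degree, possibly wildly ramified, and the algorithm must determine which eigenvalues are conjugate.

The classical method factors the characteristic polynomial and then computes kernels. Caruso, Roe and Vaccon \cite{CRV} compute this polynomial in $\Ot(n^3)$ operations at the precision of the input. Factorization is studied in \cite{BNS,PW}; the nearly optimal bounds of \cite{PW} require a large residue characteristic. However, for an input with $N$ digits, the method may have to work with $nN$ digits \cite[Section~1]{KV}. Kulkarni \cite{Kul} proposed a $p$-adic $QR$-iteration instead, and Kulkarni and Vaccon \cite{KV} accelerated it.

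Following \cite{KV}, a \emph{block Schur form} is a block upper triangular matrix whose diagonal blocks have characteristic polynomials irreducible over $\Qp$. After scaling the input to be integral, the problem posed there reads as follows.

\begin{problem}\label{prob}
From $M\in\M_n(\Zp)$ modulo $p^N$, find a block Schur form $T$ and $U\in\GL_n(\Zp)$ with $MU=UT+O(p^N)$.
\end{problem}

The main theorem of \cite{KV} solves Problem~\ref{prob} when $\chi_M\bmod p$ has $n$ distinct roots in $\Fp$, which forces $p\geq n$. It uses $(\frac23+o(1))n^3\log_2N$ operations at $N$ digits, that is, $\Ot(n^3N\log p)$ bit operations once those roots are known. We know of no later improvement. Our main theorem treats all inputs, with the exponent $\omega$ of matrix multiplication in place of $3$.

\begin{theorem*}[\ref{thm:main}] \mainTheorem \end{theorem*}

The second term pays for factoring polynomials over finite fields. If $\chi_M\bmod p$ is square-free, the method is Las Vegas. In the setting of \cite{KV} it also gives all eigenvalues and eigenvectors to $N$ digits (Corollary~\ref{cor:KV}).

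In general the block sizes are those of a random lift of $M\bmod p^N$, and another lift may have smaller blocks. One might hope to keep the triangular conclusion of \cite{KV} whenever $\chi_M$ splits over $\Qp$. Our second theorem shows that this is intractable.

\begin{theorem*}[\ref{thm:hard}] \hardTheorem \end{theorem*}

The plan of perturbing at random and then dividing the spectrum is that of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS}; see \cite{Col} for a deterministic perturbation over $\mathbb{C}$. We divide the spectrum by a matrix version of the Round Four factoring algorithm \cite{FPR}. Two further ingredients make this fast: a well-conditioned reduction to tridiagonal form, and a search for a polynomial that is small on a majority of the eigenvalues. Other borrowed ideas are credited where they are used.

The article is organized as follows. Section~\ref{sec:back} collects background. Section~\ref{sec:tri} treats random lifts and tridiagonal forms, and Section~\ref{sec:sep} gives the tools for separating eigenvalues. Section~\ref{sec:main} assembles the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and comments on practicality.

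\subsection{Notation}

The valuation $v$ on $\Qb$ has $v(p)=1$, and $\abs{\xi}=p^{-v(\xi)}$. A bar over an integral element denotes its residue. The norm of a matrix or vector is the largest absolute value of an entry, and $v$ of a polynomial is the least valuation of a coefficient. We write $A\{i,j\}$ for the entries of $A$ and $\chi_A$ for its characteristic polynomial. Digits are in base $p$, and costs are in bit operations.

We fix $2<\omega\leq3$ such that $n\times n$ matrices over commutative rings can be multiplied in $O(n^\omega)$ ring operations; one may take $\omega<2.38$. The symbol $\Ot$ hides factors polynomial in $\log n$, $\log\log p$ and the logarithm of the precision. All implied constants are independent of $p$.

\subsection{The tridiagonalization subroutine}

We measure the conditioning of an eigenvalue problem by one integer.

\begin{definition}
A matrix $A\in\M_n(\Zp)$ is \emph{$c$-regular} if its eigenvalues $\lambda_1,\dots,\lambda_n\in\Qb$ satisfy $\abs{\lambda_i-\lambda_k}\geq p^{-c}$ for $i\neq k$, and its spectral projectors satisfy $\norm{\Pi_i}\leq p^c$.
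\end{definition}

In that case $A=S\diag(\lambda_i)S^{-1}$, where the columns of $S$ have norm $1$ and $\norm{S^{-1}}\leq p^c$. Even for regular matrices, we need characteristic polynomials to about $n$ times the working precision. The following subroutine supplies the exact characteristic polynomial of a nearby matrix, without computing matrix products at that precision.

\begin{proposition*}[\ref{prop:tri}] \triProp \end{proposition*}

\section{Background}\label{sec:back}

\subsection{Precision and basic algorithms}

Suppose that two matrices have norm at most $p^C$ and are known with error $O(p^P)$, where $P>C\geq0$. Then their product is known with error $O(p^{P-C})$. If an inverse also has norm at most $p^C$, it is known with error $O(p^{P-2C})$. Hence a computation of depth $d$ whose intermediate matrices have norm at most $p^C$ loses $O(Cd)$ digits.

We use the following standard results.
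\begin{enumerate}[(a)]
\item For a matrix over $\Z/p^P\Z$ with at most $n$ rows and columns, a factorization $QR$ with $Q$ invertible and $R$ upper triangular costs $\Ot(n^\omega P\log p)$. So does the Smith form with its transformation matrices, and therefore inversion \cite{Sto}.
\item Over $\Z/p^P\Z$, polynomial multiplication, division by a monic $\phi$, and $\phi$-adic expansion take softly linear time. Square-free decomposition in degree $\ell$ over $\Fq$ takes $\Ot(\ell)$ field operations and, only if $p\leq\ell$, a further $O(\ell)$ extractions of $p$-th roots \cite{GG}.
\item Factoring in degree $\ell$ over $\Fq$ takes an expected $\Ot(\ell^2+\ell\log q)$ field operations \cite{GS}. There are at least $p^d/2d$ monic irreducible polynomials of degree $d$ over $\Fp$.
\end{enumerate}

\subsection{Perturbation of eigenvalues}

The next lemma is an ultrametric form of the Bauer--Fike theorem.

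\begin{lemma}\label{lem:match}
Let $z=S\diag(z_i)S^{-1}$ with $\norm{S}\norm{S^{-1}}\leq p^c$, and let $\norm{z'-z}\leq p^{-P}$. The eigenvalues of $z'$ can be numbered so that $\abs{z_i'-z_i}\leq p^{c-P}$. If moreover the $z_i$ are at mutual distance at least $p^{-c}$ and $P>2c$, then $z'$ is diagonalized by $S(I+F)$ with $\norm{F}\leq p^{2c-P}$.
\end{lemma}

\begin{proof}
Write $S^{-1}z'S=\diag(z_i)+\Delta$, with $\norm{\Delta}\leq\delta:=p^{c-P}$. If $\abs{t-z_i}>\delta$ for all $i$, factoring out $\diag(t-z_i)$ gives $\abs{\chi_{z'}(t)}=\abs{\chi_z(t)}$. Fix $\alpha\in\Qb$ and let $\abs{t-\alpha}$ be slightly larger than $\delta$. Each side is then a constant times a power of $\abs{t-\alpha}$, whose exponent counts the roots within distance $\delta$ of $\alpha$. So the two polynomials have equally many roots in each closed disc of radius $\delta$, which proves the first claim.

For the second, let $x$ be an eigenvector of $\diag(z_i)+\Delta$ of norm $1$ for $z_i'$. From $(z_i'-z_k)x_k=(\Delta x)_k$ we get $\abs{x_k}\leq p^c\delta<1$ for $k\neq i$. Now scale $x_i$ to $1$.
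\end{proof}

\subsection{Problematic examples}

\begin{example}
The matrices $\left[\begin{smallmatrix}0&1\\p^{2N}&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0&1\\p^{2N+1}&0\end{smallmatrix}\right]$ agree modulo $p^N$. The characteristic polynomial of the first splits, and that of the second is irreducible. So the input of Problem~\ref{prob} does not determine the block sizes.
\end{example}

\begin{example}
Let $p>n$, and add $p^N\diag(1,\dots,n)$ to a nilpotent upper Jordan block. The eigenvalues are now at distance $p^{-N}$, but $\Pi_1\{1,n\}=\prod_{k>1}(\lambda_1-\lambda_k)^{-1}$ has absolute value $p^{(n-1)N}$. Separating the eigenvalues is therefore not enough to control the precision.
\end{example}

\section{Computing regular lifts and tridiagonal forms}\label{sec:tri}

\subsection{Random lifts}

We bound condition numbers through the distance to a hypersurface of ill-posed inputs, as in the archimedean work of \cite{Dem,BCL}. It matters that the hypersurface is taken over $\Qb$.

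\begin{lemma}\label{lem:tube}
Let $D$ be a non-zero polynomial over $\Qp$ in $k$ variables, of degree at most $d$. Let $X$ be uniform in a coset of $p^N\Zp^k$, and let $j\geq1$. With probability at least $1-kdp^{-j}$, there is no zero $Y\in\Qb^k$ of $D$ with $\norm{Y-X}<p^{-N-j}$.
\end{lemma}

\begin{proof}
Put $\delta=p^{-N-j}$. Give $\Qp(T_1,\dots,T_k)$ the Gauss norm with $\abs{T_i}=\delta$, and extend it to an algebraic closure. Set
\[ D_i=D(X_1+T_1,\dots,X_i+T_i,X_{i+1},\dots,X_k). \]
Fix all coordinates but $X_i$, and regard $D_{i-1}$ as a polynomial in $X_i$. If it vanishes identically, then $D_i=D_{i-1}$. Otherwise it has at most $d$ roots $\zeta$, and each satisfies $\abs{X_i-\zeta}\leq\delta$ with probability at most $p^{-j}$. If none does, then $\abs{X_i+T_i-\zeta}=\abs{X_i-\zeta}$ for every root, so $\abs{D_i}=\abs{D_{i-1}}$.

With the stated probability, therefore, $\abs{D(X)}=\abs{D(X+T)}\neq0$. The Taylor coefficients $d_\alpha$ at $X$ then satisfy $\abs{d_\alpha}\delta^{\abs{\alpha}}\leq\abs{D(X)}$. Hence $\abs{D(Y)-D(X)}<\abs{D(X)}$ whenever $\norm{Y-X}<\delta$.
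\end{proof}

\begin{proposition}\label{prop:lift}
For every $M\in\M_n(\Zp)$, a uniform $A\in M+p^N\M_n(\Zp)$ is $(N+j)$-regular with probability at least $1-n^4p^{-j}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tube} to the discriminant of the characteristic polynomial. With the stated probability, no matrix over $\Qb$ at distance less than $\delta=p^{-N-j}$ from $A$ has a multiple eigenvalue.

A vector of norm $1$ extends to a basis over the valuation ring of $\Qb$. So $A$ can be made upper triangular by a norm-preserving conjugation, with any chosen eigenvalue $\lambda$ first. Changing one diagonal entry into another creates a multiple eigenvalue. Thus the eigenvalues are at distance at least $\delta$.

For the projectors we adapt Wilkinson's argument \cite{Wil}. Write the triangular form as $\left[\begin{smallmatrix}\lambda&b\\0&B\end{smallmatrix}\right]$. The projector for $\lambda$ is $\left[\begin{smallmatrix}1&y\\0&0\end{smallmatrix}\right]$, where $b+yB=\lambda y$. If $y\neq0$, choose a column $x$ with $yx=1$ and $\norm{x}=\norm{y}^{-1}$. Then $y(B+xb)=\lambda y$, so replacing $B$ by $B+xb$ makes $\lambda$ multiple. Hence $\delta\leq\norm{xb}\leq\norm{y}^{-1}$.
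\end{proof}

\subsection{Hessenberg forms}

We chase bulges as in \cite{Schw}, halving a block size as Sch\"onhage \cite{Scho} does for Hermitian matrices.

\begin{lemma}\label{lem:hess}
Given a matrix $A$ and a vector $u$ over $\Z/p^P\Z$, one can compute an invertible $V$ such that $V^{-1}AV$ is upper Hessenberg and $V^{-1}u$ is a multiple of the first basis vector, at cost $\Ot(n^\omega P\log p)$.
\end{lemma}

\begin{proof}
It suffices to make $\left[\begin{smallmatrix}0&0\\u&A\end{smallmatrix}\right]$ Hessenberg by conjugations that do not involve the first index. Let $s$ run down through the powers of two, and suppose that the matrix is block Hessenberg for blocks of size $2s$; the last block may be smaller. For blocks of size $s$, it then has lower block bandwidth at most $3$. We reduce the bandwidth from $b$ to $b-1$, first for $b=3$ and then for $b=2$.

For $j=1,2,\dots$, and within that for $i=j+b,j+2b,\dots$, perform the following step $(j,i)$. Take the two blocks in rows $i-1,i$ of column $j$ if $i=j+b$, and of column $i-b-1$ otherwise. Compute their $QR$-factorization, and conjugate by $Q$ on the block indices $i-1,i$. This clears the lower block. The only block it creates outside the band is at $(i+b,i-1)$, and the next step clears it. Columns already reduced stay reduced, and the first block index is never involved.

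We now reorder the steps. Step $(j,i)$ is determined by the principal submatrix on the \emph{window} $[i-b-1,i]$, and it conjugates on indices in that window. So steps with disjoint windows commute. Place step $(j,i)$ at the point $(j,\,i+(b+1)j)$ of the plane. If one step precedes another and their windows meet, then their values of $i$ differ by at most $b+1$, so the first point is below the second in the product order. Thus every ordering that refines the product order gives the same result.

The windows of the steps in a dyadic square of side $h$ lie in an interval of $O(h)$ block indices. From the principal submatrix on that interval, we compute the product of their transformations recursively. Treat the four subsquares in lexicographic order, and after each one update the submatrix and the product by $O(1)$ multiplications of size $O(hs)$. The cost satisfies $C(h)\leq4C(h/2)+\Ot((hs)^\omega P\log p)$. One square of side $O(n/s)$ contains all the steps, and there are $O(\log n)$ values of $s$.
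\end{proof}

\subsection{Tridiagonal forms}

As in the two-sided Lanczos method, Hessenberg forms of $A$ and $A^T$ combine into a tridiagonal form. The next lemma shows that the combination is well conditioned.

\begin{lemma}\label{lem:krylov}
Let $A$ be $c$-regular, let $j\leq c$ with $p^j\geq8n^3$, and let $u_1,u_2\in\Zp^n$ be independent and uniform. Let $V_1,V_2\in\GL_n(\Zp)$ lift the outputs of Lemma~\ref{lem:hess} for $(A,u_1)$ and $(A^T,u_2)$ at precision $P'$, where $P'/c$ exceeds a suitable absolute constant. With probability at least $1/2$, every leading principal submatrix of $V_2^TV_1$ has an inverse of norm at most $p^{O(c)}$. The implied constant is independent of $P'$.
\end{lemma}

\begin{proof}
Write $A=S\diag(\lambda_i)S^{-1}$ as above. Put $a=S^{-1}u_1$, $b=S^Tu_2$ and $\gamma_i=a_ib_i$. Number the eigenvalues in Leja order, so that $\lambda_k$ maximizes $\abs{\prod_{l<k}(\lambda-\lambda_l)}$ among them. Then
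\[ Q\{i,k\}=\prod_{l<k}\frac{\lambda_i-\lambda_l}{\lambda_k-\lambda_l} \]
defines an integral, unit lower triangular matrix. Let $Q_k$ consist of its first $k$ columns. The first $k$ columns of
\[ W_1=S\diag(a)Q\qquad\text{and}\qquad W_2=S^{-T}\diag(b)Q \]
span the $k$-th Krylov spaces of $(A,u_1)$ and $(A^T,u_2)$. The leading $k\times k$ submatrix of $W_2^TW_1$ is $\Gamma_k(\gamma)=Q_k^T\diag(\gamma)Q_k$.

Up to a non-zero constant, $\det\Gamma_k$ is the Hankel determinant $\det(u_2^TA^{l+l'}u_1)_{0\leq l,l'<k}$. It is not identically zero: take $\gamma_i=1$ for $i\leq k$ and $\gamma_i=0$ otherwise. The product of the $n$ Hankel determinants is a polynomial over $\Qp$ of degree $n(n+1)$ in $2n$ variables. By Lemma~\ref{lem:tube}, with probability at least $1/2$ it has no zero at distance less than $p^{-j}$ from $(u_1,u_2)$. Assume this.

Setting some $a_i$ or $b_i$ to zero makes $\Gamma_n$ singular. Hence $\abs{a_i}\geq p^{-j}$ and $\abs{b_i}\geq p^{-c-j}$, and so $W_1^{\pm1},W_2^{\pm1}$ have norm at most $p^{O(c)}$. A change of $\gamma$ by a vector $t$ with $\norm{t}<\delta:=p^{-c-2j}$ can be realized by moving $u_1$ less than $p^{-j}$. For these $t$ we therefore have
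\[ \det(I+\diag(t)K)=\frac{\det\Gamma_k(\gamma+t)}{\det\Gamma_k(\gamma)}\neq0,\qquad K:=Q_k\Gamma_k(\gamma)^{-1}Q_k^T. \]
Take $t$ constant on a set of indices and zero elsewhere. We see that all eigenvalues of principal submatrices of $K$ have absolute value at most $\delta^{-1}$. Since $K$ is symmetric, sizes one and two give
\[ \abs{K\{i,i\}}\leq\delta^{-1},\qquad\abs{K\{i,i\}K\{l,l\}-K\{i,l\}^2}\leq\delta^{-2}. \]
Thus $\norm{K}\leq\delta^{-1}$. The top square block of $Q_k$ has an integral inverse, so $\norm{\Gamma_k^{-1}}\leq\delta^{-1}$.

Finally, $V_1$ is an exact Hessenberg transformation for a pair $(A',u_1')$ congruent to $(A,u_1)$ modulo $p^{P'}$. Form $W_1'$ from this pair, using the numbering and eigenvectors of Lemma~\ref{lem:match}. Each non-zero difference of eigenvalues changes by a relative error of at most $p^{2c-P'}$, and hence so does each entry of $Q$. It follows that $\norm{W_1'-W_1}\leq p^{O(c)-P'}$. In particular $W_1'$ is invertible, so the first $k$ columns of $V_1$ and of $W_1'$ span the same Krylov space. Thus $V_1=W_1'R_1$ with $R_1$ upper triangular and $\norm{R_1^{\pm1}}\leq p^{O(c)}$. Likewise $V_2=W_2'R_2$. The leading $k\times k$ submatrix of $V_2^TV_1$ is therefore $\Gamma_k+O(p^{P'-O(c)})$, multiplied on either side by the leading submatrices of $R_2^T$ and $R_1$. The bound follows.
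\end{proof}

\begin{proposition}\label{prop:tri} \triProp \end{proposition}

\begin{proof}
Put $j=\lceil\log_p8n^4\rceil$ and $c=P+j=O(P)$, and let $P'$ be a large constant multiple of $c$. Draw $A\in B+p^P\M_n(\Zp)$ and $u_1,u_2$ to $P'$ digits, and compute $V_1,V_2$ and $Z=V_2^TV_1$. By Proposition~\ref{prop:lift} and Lemma~\ref{lem:krylov}, with probability at least $3/8$ all leading submatrices $Z_k$ satisfy $\norm{Z_k^{-1}}\leq p^{O(c)}$.

In that case $Z=LR$, with $L$ lower triangular and $R$ unit upper triangular. Above the diagonal, column $k$ of $R^{-1}$ is $-Z_{k-1}^{-1}$ times an integral vector. Row $k$ of $L^{-1}$ is the last row of $Z_k^{-1}$, padded with zeros. So $R^{-1}$, $L^{-1}$, $L=ZR^{-1}$ and $R=L^{-1}Z$ all have norm at most $p^{O(c)}$. For $X=V_1R^{-1}=V_2^{-T}L$ we have
\[ X^{-1}AX=R(V_1^{-1}AV_1)R^{-1}=L^{-1}(V_2^{-1}A^TV_2)^TL. \]
Up to $O(p^{P'-O(c)})$, the middle expression is upper Hessenberg and the last is lower Hessenberg. Round $X$ and the tridiagonal part $J$ of $X^{-1}AX$ modulo $p^{P'}$. They have the required properties.

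To compute $R^{-1}$, split $Z$ into four blocks and eliminate the upper right one. Then recurse, independently, on the upper left block and on its Schur complement. Every matrix on which we recurse is a Schur complement in some $Z_k$, and its inverse is a corner of $Z_k^{-1}$. Both have norm at most $p^{O(c)}$. The depth is $O(\log n)$, so $O(c\log n)$ digits suffice. We check the conclusion directly, and start again if it fails.

The three-term recurrence expresses $\chi_J$ through a product of $n$ polynomial matrices of size $2$. After clearing denominators, a balanced product tree evaluates it exactly at cost $\Ot(n^2P\log p)$.
\end{proof}

\section{Separating the eigenvalues}\label{sec:sep}

\subsection{Arithmetic in the algebra of a regular matrix}

Let $A$ be $c$-regular with $c\geq\log_22n$, and put $E=\Qp[A]$. This is a product of fields, one for each irreducible factor of $\chi_A$. Each $z\in E$ equals $\sum z_i\Pi_i$ with $z_i\in\Qp(\lambda_i)$. So every finite $v(z_i)$ has denominator at most $n$, and
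\begin{equation}\label{eq:norm} \norm{z}\leq p^c\max_i\abs{z_i}. \end{equation}
We call $z$ \emph{integral} if all $z_i$ are integral. Elements of $E$ are stored as matrices, with at most $P$ digits of absolute precision.

\begin{definition}
A Las Vegas operation is \emph{cheap} if it needs and loses at most $c\log^{O(1)}(nP)$ digits of precision, and its expected cost is $\Ot(n^\omega P\log p+n^2\log^2p)$.
\end{definition}

A sequence of $\log^{O(1)}(nP)$ cheap operations is cheap. By \eqref{eq:norm}, multiplying integral elements is cheap, and so is inverting an element all of whose $z_i$ are units. Repeating a random trial from the same input loses no further digits.

\begin{lemma}\label{lem:eval}
Let $z\in E$ with $\norm{z}\leq p^{O(c)}$ be known with error $O(p^P)$. The following are cheap.
\begin{enumerate}[(a)]
\item Computing a monic $G_z\in\Z[1/p][x]$ with roots $z_i'$ such that $v(z_i'-z_i)\geq P-O(c)$.
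\item Computing $\sum_{j<k}h_j(z)h(z)^j$, where $h_j\in\Z[x]$ and $h\in p^{-O(c)}\Z[x]$ have degree at most $d$, $kd=O(n)$, and both $z$ and $h(z)$ are integral.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:tri} to $p^{O(c)}z$ and scale back. We get $z'=XJX^{-1}=z+O(p^P)$. By Lemma~\ref{lem:match}, we can take $G_z=\chi_J$.

For (b), evaluate each polynomial, and then the outer sum, by splitting it recursively into a low and a high half. This scheme has depth $O(\log n)$. At $z$ its intermediate values are integral, so their norms are at most $p^c$. Its values at $z'$ therefore agree with them up to $O(p^{P-O(c\log n)})$. Its values at $J$ are conjugate to those at $z'$ and have norm at most $p^{O(P)}$. We run the scheme at $J$ with $O(P\log n)$ digits and conjugate back. A polynomial of degree $b$ in $J$ has bandwidth at most $b$, and two such matrices can be multiplied blockwise in $O(nb^{\omega-1})$ ring operations. For each power of two $b=O(n)$, the scheme has $O(n/b)$ products of formal degree between $b$ and $2b$. The total is $\Ot(n^\omega)$ ring operations.
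\end{proof}

\begin{lemma}\label{lem:idem}
Let $z\in E$ with $\norm{z}\leq p^{O(c)}$. Computing the idempotent supported on $\{i:v(z_i)\geq0\}$ is cheap. If $z$ is integral, the same holds for $\{i:v(z_i)>0\}$.
\end{lemma}

\begin{proof}
Let $z$ be integral. Write $G_z\equiv x^kh\pmod p$ with $h(0)$ a unit, and rescale $h$ so that $h(0)\equiv1$. Then $\epsilon=h(z)$ has residue $1$ where $v(z_i)>0$ and residue $0$ elsewhere. The iteration $\epsilon\mapsto3\epsilon^2-2\epsilon^3$ at least doubles the valuation of the distance from $\epsilon_i$ to $\{0,1\}$. That valuation starts at $1/n$ or more, so $O(\log nP)$ iterations suffice.

For general $z$, the roots of $G_z/p^{v(G_z)}\bmod p$ are the residues of the integral $z_i$. Draw monic polynomials $\psi$ of degree $d=\lceil\log_p4n\rceil$ until one is coprime to this reduction. At most $n/d$ irreducible polynomials of degree $d$ divide it, so a trial succeeds with probability at least $1/4d$. Then $v(\psi(z_i))=0$ if $z_i$ is integral, and $v(\psi(z_i))<0$ otherwise. Since $\norm{\psi(z)}\leq p^{O(c\log n)}$, the integral element $\psi(z)^{-1}$ is cheap to compute. Apply the first case to it and take the complement.
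\end{proof}

\begin{lemma}\label{lem:piece}
Given an idempotent $\epsilon\in E$, it is cheap to compute a $\Zp$-basis $Y$ of $\Zp^n\cap\epsilon\Qp^n$ and to restrict elements of $E$ to this basis. The restriction of $A$ is $c$-regular.
\end{lemma}

\begin{proof}
Call the lattice $\Lambda$. We have $p^c\Lambda\subseteq p^c\epsilon\Zp^n\subseteq\Lambda$, so the non-zero invariant factors of $p^c\epsilon$ have valuation at most $c$. A Smith form $p^c\epsilon=Q\Sigma Q'+O(p^P)$ therefore reveals the rank $k$. Let $Y$ consist of the first $k$ columns of $p^c\epsilon Q'^{-1}$, each divided by its invariant factor. These columns lie in the image of $\epsilon$ and agree with those of $Q$ modulo $p^{P-c}$. So they form a basis of $\Lambda$. The first $k$ rows of $Q^{-1}$ approximate an integral left inverse $Y^+$ to the same precision. The restriction of $z$ is $Y^+zY$, and the restricted projectors $Y^+\Pi_iY$ have norm at most $p^c$.
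\end{proof}

We call such a restriction a \emph{piece} of $A$.

\subsection{Types and keys}

We need a small part of the theory of Ore, MacLane and Montes; see \cite{GMN}. We prove it in the form that we use.

Let $g\in\Z[x]$ be monic of degree $f$ and irreducible modulo $p$, let $e\geq1$, and put $m=ef$. We say that $\xi\in\Qb$ has \emph{type} $(g,e)$ if $v(g(\xi))=1/e$. In a finite extension of $\Qp$ containing $\xi$, the ramification index is divisible by $e$ and the residue degree by $f$. So its degree is divisible by $m$.

For $\deg b<m$, write $b=\sum_{i<e}b_ig^i$ with $\deg b_i<f$, and put $w(b)=\min_i(v(b_i)+i/e)$. The terms have distinct fractional parts. Hence $v(b(\xi))=w(b)$ for every $\xi$ of type $(g,e)$, and $\lfloor w(b)\rfloor=v(b)$. Put $\Fq=\Fp[x]/(\bar g)$. For $R\in\Fq[y]$, we write $R(\bar\xi;y)$ for its image under $x\mapsto\bar\xi$.

Now fix $a_0\in\Z[x]$ with $\deg a_0<f$ and $\bar a_0\neq0$, and set
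\[ \phi_0=g^e-pa_0,\qquad\Omega=\{\xi\in\Qb:v(\phi_0(\xi))>1\}. \]
Each $\xi\in\Omega$ has type $(g,e)$, and $g(\xi)^e/p$ has residue $\bar a_0(\bar\xi)$. If $w(b)=k+i/e$ with $k\in\Z$ and $0\leq i<e$, put $\lc(b)=\overline{b_i/p^k}\cdot\bar a_0^{-k}\in\Fq^\times$. Then $b(\xi)/g(\xi)^{ew(b)}$ has residue $\lc(b)(\bar\xi)$ for all $\xi\in\Omega$.

A \emph{key} is a polynomial $\phi=\phi_0+b$ with $\deg b<m$ and $w(b)>1$. Such a $b$ lies in the ideal $(p^2,pg)$, so the condition $v(\phi(\xi))>1$ also defines $\Omega$. Let $G\in\Zp[x]$ be monic, with expansion $G=\sum_jG_j\phi^j$ and $\deg G_j<m$. For $r\in\frac1e\Z$ with $r>1$, put
\[ \mu=\min_j\,(w(G_j)+jr),\qquad R_{\phi,r}(y)=\sum_{w(G_j)+jr=\mu}\lc(G_j)y^j. \]
Evaluating term by term, we find that whenever $v(\phi(\xi))\geq r$,
\begin{equation}\label{eq:res}
\overline{G(\xi)/g(\xi)^{e\mu}}=R_{\phi,r}(\bar\xi;y_\xi),\qquad y_\xi:=\overline{\phi(\xi)/g(\xi)^{er}}.
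\end{equation}

\begin{lemma}\label{lem:count}
Let $\deg b<m$ and $w(b)\geq r$. Put $\beta=\lc(b)$ if $w(b)=r$, and $\beta=0$ otherwise. The number of roots $\xi$ of $G$ with $v((\phi-b)(\xi))>r$ is $m$ times the order of vanishing of $R_{\phi,r}$ at $\beta$.
\end{lemma}

\begin{proof}
First let $b=0$, and let $j$ be the order of $R_{\phi,r}$ at $0$. Take $t\in\Qb$ with $\rho=v(t)$ slightly larger than $r$. At each root of $\phi-t$, the term $G_j\phi^j$ is the unique term of least valuation in $G$. Computing the resultant of $G$ and $\phi-t$ in two ways gives
\[ m\,(w(G_j)+j\rho)=\sum_{G(\xi)=0}\min\{v(\phi(\xi)),\rho\}. \]
The claim follows by comparing slopes in $\rho$.

In general, the keys $\phi$ and $\phi-b$ define the same set $\{\xi:v(\phi(\xi))\geq r\}$. If $\phi(\xi)=t$ with $v(t)=r$, then $y_\xi^e=\overline{t^e/p^{er}}\cdot\bar a_0(\bar\xi)^{-er}$. As $t$ varies, $y_\xi$ thus takes infinitely many values for one of the finitely many $\bar\xi$. By \eqref{eq:res}, $\mu$ is the minimum of $v(G(\xi))$ on the set, so it is the same for both keys. Then \eqref{eq:res} gives $R_{\phi-b,r}(y-\beta)=R_{\phi,r}(y)$, and we apply the first case to $\phi-b$.
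\end{proof}

\begin{lemma}\label{lem:close}
Let $\phi$ be a key. Among any $m+1$ points $\xi$ with $v(\phi(\xi))>L$, two have a difference of valuation greater than $L-1-\log_pm$.
\end{lemma}

\begin{proof}
If $\alpha$ is a root of $\phi$ nearest to $\xi$, then $\abs{\phi(\xi)}\geq\abs{\xi-\alpha}\abs{\phi'(\alpha)}$. The derivative $\phi'$ has leading coefficient $m$, so $v(\phi'(\alpha))=w(\phi')<v(m)+1$. Two of the points share a nearest root.
\end{proof}

\subsection{Following the majority}

We refine a key for as long as more than half of the roots agree on its next digit. We divide and conquer on the precision, as in the power series root finding of \cite{Ale,NRS}.

\begin{proposition}\label{prop:refine}
Let $L\geq2$ be an integer. Let $G$ be monic of degree $n=m\ell$, given modulo $p^{\ell L+1}$, with all roots in $\Omega$. At cost $\Ot(n^2L\log p)$, one can compute a key $\phi$ and $r\in\frac1e\Z\cap[1,L]$ such that:
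\begin{enumerate}[(a)]
\item more than half of the roots satisfy $v(\phi(\xi))>r$;
\item if $r<L$, $\deg b<m$ and $w(b)\geq r+1/e$, then at most half of the roots satisfy $v((\phi-b)(\xi))>r+1/e$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from $(\phi,r)=(\phi_0,1)$. While $r<L$, take the following step. Put $r'=r+1/e$, and use a square-free decomposition to look for a root $\beta\in\Fq$ of $R_{\phi,r'}$ of multiplicity greater than $\ell/2$. If there is none, stop. Otherwise pass to $(\phi-b,r')$. Here $b=0$ if $\beta=0$. If $\beta\neq0$, we take $w(b)=r'$ and $\lc(b)=\beta$, with the coefficients of $b/p^{\lfloor r'\rfloor}$ in $[0,p)$. Lemma~\ref{lem:count} gives (a) and (b). It remains to perform the at most $eL$ steps quickly.

Consider the steps that lead from $r$ to some $r^+$, and put
\[ s=\lfloor r\rfloor,\qquad k=\ell(\lceil r^+\rceil-s)+1,\qquad y=\phi/p^s,\qquad\mathcal{B}=\Zp[x,y]\subset\Qp[x]. \]
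The ring $\mathcal{B}$ has the basis $x^iy^j$ with $i<m$. All later keys are congruent to $\phi$ modulo $p^s$, so they define the same ring. Let $t$ be maximal with $G\in p^t\mathcal{B}$. At any of these steps, some coefficient has $v(G_j)+js=t$, and therefore
\[ \mu<t+1+\ell(r^+-s)\leq t+k. \]
An error in $p^{t+k}\mathcal{B}$ only affects terms of value at least $t+k$. Hence $t$ and the class of $G/p^t$ in $\mathcal{B}/p^k\mathcal{B}$ determine all these steps. Initially $t\leq\ell$, so the input is precise enough.

We pass this class, $t$, and $\phi\bmod p^k$ to a recursive procedure, which returns the total change of $\phi$ divided by $p^s$. It first treats the first half of the steps, truncating to the precision that half needs. Unless the search stops there, it reaches a pair $(\phi_1,r_1)$. It then rewrites the class in terms of $y_1=\phi_1/p^s$, by substituting $y=y_1+(\phi-\phi_1)/p^s$.

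To multiply in the new basis, multiply as bivariate polynomials, divide each coefficient by $\phi_1$, and use $\phi_1=p^sy_1$. This takes softly linear time and uses only $\phi_1\bmod p^k$. An element of degree less than $mh$ in $x$ has degree less than $h$ in $y_1$. So the substitution, done by splitting into low and high halves in $y$, costs $\Ot(nk\log p)$.

Now replace $s$ by $s_1=\lfloor r_1\rfloor$. This multiplies the coefficient of $y_1^j$ by $p^{j(s_1-s)}$, and so raises $t$ by at most $\ell(s_1-s)$. At least $k-\ell(s_1-s)$ digits remain, which is exactly what the second half needs.

At each of the $O(\log eL)$ levels of the recursion, the values of $k$ sum to $O(\ell eL)$. A level thus costs $\Ot(n\ell eL\log p)$, and $\ell e\leq n$. A single step has $k=O(\ell)$. It costs $\Ot(n\ell\log p)$ for the $g$-adic expansions and $\Ot(\ell f^2\log p)$ for the work over $\Fq$. Summing over $eL$ steps again gives $\Ot(n^2L\log p)$.
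\end{proof}

\section{The main algorithm}\label{sec:main}

The algorithm applies the following operation recursively.

\begin{proposition}\label{prop:round}
Let $A$ be $c$-regular of size $n$, with $c\geq\log_22n$. It is cheap to decompose $A$ into $\log^{O(1)}(2n)$ pieces, each of which has size at most $n/2$ or is known to have an irreducible characteristic polynomial.
\end{proposition}

\begin{proof}
We keep one \emph{active} piece, of size greater than $n/2$. Initially it is $A$, and the index $i$ always runs over its eigenvalues. To \emph{cut} along an idempotent is to split the active piece by Lemma~\ref{lem:piece}, set aside the parts of size at most $n/2$, and restrict all stored elements to the remaining part. If no part remains, we are done.

We also keep a type $(g,e)$ and an element $\theta$ all of whose $\theta_i$ have that type. Initially the type is $(x,1)$ and $\theta=pI$. Every irreducible factor of the active piece has degree divisible by $m=ef$. So we are also done as soon as the active size equals $m$. We describe a cheap pass that either finishes or at least doubles $m$. At most $\log_22n$ passes are then needed.

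Each $G_\theta$ below is computed so accurately that its roots and the $\theta_i$ satisfy the same conditions. This is possible because the conditions only concern values of integer polynomials up to valuation $O(c)$.

\smallskip\noindent\emph{The residue subroutine.}
Its input is $u=h(\theta)$, where $h\in p^{-O(c)}\Z[x]$ has degree at most $2m$ and all $u_i$ are units. It also takes a non-zero $R\in\Fq[y]$ of degree at most $n/m$, with $R(\bar\theta_i;\bar u_i)=0$ for all $i$.

Factor $R$, at expected cost $\Ot(n^2\log^2p)$, and list its distinct monic irreducible factors. While several remain, lift the product of half of them and evaluate it at $(\theta,u)$ by Lemma~\ref{lem:eval}. Cut along the set where the result has positive valuation, by Lemma~\ref{lem:idem}. Keep the half of the list whose product vanishes on the active piece. After $O(\log n)$ cuts, a single irreducible $\psi$ satisfies $\psi(\bar\theta_i;\bar u_i)=0$ for all $i$. If $\deg\psi=1$, return $\psi$.

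If $\deg\psi>1$, we end the pass as follows. Each $i$ defines an embedding of the field $\Fq[y]/(\psi)$ into $\overline{\mathbb{F}}_p$. Lift a random element of this field and evaluate it at $(\theta,u)$, obtaining $\eta$. All $\bar\eta_i$ have the same minimal polynomial $\bar g_1$ over $\Fp$, which we read from $G_\eta\bmod p$. Repeat until $\deg g_1=f\deg\psi$; a trial succeeds with probability at least $1/2$. After $\lceil\log_22n\rceil$ Newton steps $\eta\mapsto\eta-g_1(\eta)/g_1'(\eta)$, we have $v(g_1(\eta_i))\geq2$. By Taylor's formula, $\eta+g(\theta)$ has type $(g_1,e)$ at every $i$. It is the new $\theta$.

\smallskip\noindent\emph{Step 1: a first key.}
Write $G_\theta=\sum b_jg^j$ with $\deg b_j<f$. The indices minimizing $v(b_j)+j/e$ have the form $j_0+el$, where $j_0$ is the least of them. Let $R=\sum_l\overline{b_{j_0+el}/p^{v(b_{j_0})-l}}\,y^l$. At a root $\xi$ of $G_\theta$, division by $p^{v(b_{j_0})}g(\xi)^{j_0}$ shows that $R(\bar\xi;\overline{g(\xi)^e/p})=0$. Run the residue subroutine on $u=g(\theta)^e/p$ and $R$. If the pass continues, then $\psi=y-\bar a_0$ with $\bar a_0\neq0$. For this $a_0$, all $\theta_i$ lie in $\Omega$.

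\smallskip\noindent\emph{Step 2: refining the key.}
Put $j=\lceil2\log_pn\rceil$ and $L=c+j+3+\lceil\log_pn\rceil=O(c)$. Replace $\theta$ by $\theta+p^2\tau A$, for a uniform integer $0\leq\tau<p^j$. The $\theta_i$ stay in $\Omega$. Apply Proposition~\ref{prop:refine} to $G_\theta$, and draw $\tau$ again if it returns $r=L$.

We bound the probability of this. Since $v(\lambda_i-\lambda_k)\leq c$, for each pair $i\neq k$ at most one $\tau$ gives $v(\theta_i-\theta_k)\geq c+j+2$. So with probability at least $1/2$ there is no such pair. The active size is at least $2m$, so a majority has at least $m+1$ members. Lemma~\ref{lem:close} then excludes $r=L$.

We now have $\phi$ and $r<L$. Put $z=\phi(\theta)$. Every later active piece contains more than half of the present indices. By (a) and (b) of Proposition~\ref{prop:refine}, it contains an index with $v(z_i)>r$ and an index with $v(z_i)\leq r+1/e$.

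\smallskip\noindent\emph{Step 3: making the valuation constant.}
Cut along $\{v(z_i)\geq k\}$ for $k=\lfloor r\rfloor,\lfloor r\rfloor+1,\lfloor r\rfloor+2$. The $v(z_i)$ are now finite, with a common known integer part. On a copy of $z$, repeat the following $\lceil2\log_2n\rceil$ times: divide by the power of $p$ that brings the valuations into $[0,1)$, square, and cut along the set where the valuation is at least $1$. Each repetition fixes one binary digit of the $v(z_i)$. These numbers have denominators at most $n$, and they now lie in a known half-open interval of length at most $n^{-2}$. So they all equal one known $\rho$, and $r<\rho\leq r+1/e$.

\smallskip\noindent\emph{Step 4: enlarging the type.}
Suppose that $\rho<r+1/e$. Then $\rho$ and $1/e$ generate $\frac1{e'}\Z$, where $2e\leq e'\leq n$. Choose $0\leq a,b<e'$ and $k\in\Z$ such that $\pi=z^ag(\theta)^b/p^k$ has valuation $1/e'$ at every $i$. Compute $\pi$ by repeated squaring, dividing by powers of $p$ so that all valuations stay in $[0,1)$. By \eqref{eq:norm}, this is cheap. Since $g'(\theta_i)$ is a unit, $\theta+\pi$ has type $(g,e')$, and the pass ends.

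Suppose that $\rho=r+1/e$. Put $k=\lceil\rho\rceil$ and $u=z\,g(\theta)^{e(k-\rho)}/p^k$. Each $u_i$ is a unit, and its residue is $\bar a_0(\bar\theta_i)^k$ times that of $z_i/g(\theta_i)^{e\rho}$. By \eqref{eq:res}, we can run the residue subroutine with $R(y)=R_{\phi,\rho}(y/\bar a_0^k)$, formed from the $G_\theta$ of Step~2. If it returned $\psi=y-\beta$, we could choose $b$ with $w(b)=\rho$ and $\lc(b)=\beta/\bar a_0^k$. Then $v((\phi-b)(\theta_i))>\rho$ on the whole active piece, contrary to Proposition~\ref{prop:refine}(b). So the pass ends here as well.

A pass makes $O(\log n)$ cuts and an expected $O(\log n)$ cheap operations in all, so it is cheap.
\end{proof}

\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $M\in\M_n(\Zp)$ modulo $p^N$.
\ENSURE A pair $T,U$ as in Theorem~\ref{thm:main}, or \texttt{Fail}.
\STATE Set $c:=2N+4+\lceil4\log_2n\rceil$. Draw $A\in M+p^N\M_n(\Zp)$ uniformly, to $\Ot(c)$ digits.
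\STATE Apply Proposition~\ref{prop:round} recursively, until every piece is irreducible.
\STATE Collect the bases of the pieces as the columns of a matrix $V$.
\STATE Compute a $QR$-factorization $V=UR$, and set $T:=U^{-1}AU$.
\RETURN $T,U$ reduced modulo $p^{2c+1}$, or \texttt{Fail} if a step is impossible or the time limit is reached.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of the Main Theorem}

We first treat regular matrices, for which the algorithm approximates a true decomposition of the given matrix.

\begin{theorem}\label{thm:regular}
Let $A\in\M_n(\Zp)$ be $c$-regular, with $c$ given. There is a Las Vegas algorithm that reads $\Ot(N+c)$ digits of each entry of $A$ and computes the following modulo $p^N$:
\begin{enumerate}[(a)]
\item $V\in\M_n(\Zp)$ with $\norm{V^{-1}}\leq p^c$, such that $V^{-1}AV$ is block diagonal and its blocks have irreducible characteristic polynomials;
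\item $U\in\GL_n(\Zp)$ and a block Schur form $T=U^{-1}AU$.
\end{enumerate}
Its expected cost is $\Ot(n^\omega(N+c)\log p+n^2\log^2p)$.
\end{theorem}

\begin{proof}
Run lines 2--4 of Algorithm~\ref{alg:main} with the parameter $c'=c+\lceil\log_22n\rceil$. All pieces are $c$-regular by Lemma~\ref{lem:piece}, and the recursion has depth $O(\log n)$. So it needs and loses $c'\log^{O(1)}(nP)$ digits in total. Some $P=\Ot(N+c)$ therefore leaves more than $N+c$ digits. On each level the sizes of the pieces sum to at most $n$, which gives the cost. The bases are integral matrices. We multiply them together on returning from the recursion, with no loss and within the same cost.

The block columns of $V$ are bases of the lattices $\Zp^n\cap\epsilon\Qp^n$, where $\epsilon$ runs over the primitive idempotents of $\Qp[A]$. For $x\in\Zp^n$ we have $p^cx=\sum_\epsilon p^c\epsilon x$, and each term is integral by \eqref{eq:norm}. Hence $\norm{V^{-1}}\leq p^c$, which proves (a).

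Line 4 gives $V=\widetilde UR+O(p^{N+c})$, and thus $\norm{R^{-1}}\leq p^c$. So $U:=VR^{-1}=\widetilde U+O(p^N)$ lies in $\GL_n(\Zp)$. The matrix $U^{-1}AU=R(V^{-1}AV)R^{-1}$ is block upper triangular, and its diagonal blocks are similar to those in (a).
\end{proof}

\begin{theorem}\label{thm:main} \mainTheorem \end{theorem}

\begin{proof}
By Proposition~\ref{prop:lift}, the lift $A$ is $c$-regular except with probability $p^{-N-4}\leq1/32$. Assume that it is. We apply Theorem~\ref{thm:regular} with target precision $2c+1$, and set the time limit to $32$ times the bound on its expected cost. Since $c=O(N+\log n)$, this limit is within the stated cost. It is reached with probability at most $1/32$.

Otherwise we obtain integer matrices $U$ and $T$ with $MU=UT+O(p^N)$, and $T$ is block upper triangular. We must check that rounding has kept the blocks irreducible. A diagonal block $B$ of the exact form is $c$-regular, because its projectors are diagonal blocks of the projectors of that form. Let $B'\equiv B\pmod{p^{2c+1}}$. By Lemma~\ref{lem:match}, each eigenvalue of $B$ is at distance less than $p^{-c}$ from exactly one eigenvalue of $B'$. This bijection commutes with the Galois group of $\Qb/\Qp$, which acts by isometries. The group is therefore transitive on the distinct eigenvalues of $B'$, and $\chi_{B'}$ is irreducible.
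\end{proof}

\begin{corollary}\label{cor:KV}
If $\chi_M\bmod p$ is square-free, Problem~\ref{prob} has a Las Vegas solution with the same expected cost. If $\chi_M\bmod p$ also splits, one obtains a triangular $T$, all eigenvalues of $M$ modulo $p^N$, and a $\Zp$-basis of eigenvectors modulo $p^N$, at expected cost $\Ot(n^\omega N\log p+n\log^2p)$.
\end{corollary}

\begin{proof}
For any lift $A$, the differences of eigenvalues are units and $\Pi_i=\prod_{k\neq i}(A-\lambda_k)/(\lambda_i-\lambda_k)$. So $A$ is $0$-regular, and Theorem~\ref{thm:regular} applies with $V\in\GL_n(\Zp)$. In the split case the blocks have size $1$ by Hensel's lemma. Lemma~\ref{lem:match} with $c=0$ transfers the eigenpairs from $A$ to $M$. Every type has $f=1$, so the factorizations take place over $\Fp$ and cost $\Ot(n^2\log p+n\log^2p)$ in all.
\end{proof}

\section{Limitations and practicality}\label{sec:hard}

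\subsection{Triangular forms are hard to find}

We turn the unknown digits of $M$ into a freely chosen block of a matrix over $\Fp$. The resulting question resembles pole placement by output feedback, which is NP-hard over the reals \cite{Fu}. To pass from prescribed eigenvalues to mere splitting, we use a lacunary polynomial, in the spirit of R\'edei \cite{Red}.

\begin{theorem}\label{thm:hard} \hardTheorem \end{theorem}

\begin{proof}
The pair $(T,U)$ modulo $p^N$ is a certificate, so the problem is in NP. From a Boolean circuit, we construct a matrix modulo $p^N$. It has a nilpotent integer lift if the circuit is satisfiable, and otherwise no lift with split characteristic polynomial. A triangular form modulo $p^N$ exists exactly when a split lift does, and a proposed form can be checked. So both claims follow.

\smallskip\noindent\emph{A bilinear system.}
Describe a circuit of NAND gates, with wires $x_1,\dots,x_{r-1}$, by the equations $x_i^2=x_i$, $x_k=1-x_ix_j$ and $x_{\mathrm{out}}=1$. Introduce vectors $a,b$ of length $r$, with $a_rb_r=1$ and $a_ib_r=a_rb_i$. Replace each linear term $x_i$ by $a_ib_r$, and each product $x_ix_j$ by $a_ib_j$. This is consistent, since $(a_ib_r)(a_rb_j)=a_ib_j$. We obtain integer equations
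\begin{equation}\label{eq:bil} a^TH_kb=\gamma_k\qquad(0\leq k<s), \end{equation}
and we may assume $s\geq3$. A satisfying assignment gives the integer solution $a=b=(x,1)$. Conversely, a solution over $\Fp$ gives a satisfying assignment.

\smallskip\noindent\emph{The matrix.}
Let $q$ be the least power of $p$ greater than $2s(r+1)$, and put $d=(2p+1)q$. Define
\[ H=\sum_kH_ky^{s+k},\quad\gamma=\sum_k\gamma_ky^{s+k},\quad W=\begin{bmatrix}y^d&0\\0&H\end{bmatrix},\quad D=\begin{bmatrix}1+y^d\gamma&0\\0&I_r\end{bmatrix}. \]
Build a weighted directed graph with \emph{inputs} $0,\dots,r$ and \emph{outputs} $0,\dots,r$. For each term $\alpha y^l$ of $W\{i,j\}$, add a path from input $j$ to output $i$, with $l-1\geq2$ edges and weight $\alpha$. For each $k$, add a cycle through input $0$, with $d+s+k$ edges and weight $-\gamma_k$. All paths and cycles have their own interior vertices. The weight is placed on the first edge, and the other edges have weight $1$. Let $A\{i,j\}$ be the weight of the edge from vertex $j$ to vertex $i$.

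Let $S$ be diagonal, with entries $p^2$ at the inputs, $1$ at the outputs, and $p$ elsewhere. Put $M=p^{N-2}SAS^{-1}$. No edge goes directly from an input to an output, so $M$ is an integer matrix. Its size is polynomial in that of the circuit.

For $K=\left[\begin{smallmatrix}\kappa&a^T\\b&K'\end{smallmatrix}\right]$, let $A_K$ be $A$ with $K$ added in the input rows and output columns. Eliminating the interior vertices, whose block in $I-yA_K$ has determinant $1$, gives
\[ F:=\det(I-yA_K)=\det\begin{bmatrix}D&-yK\\-W/y&I\end{bmatrix}=\det(D-KW)=F_0+y^dF_1, \]
where
\[ F_0=\det(I-K'H),\qquad F_1=F_0\cdot\bigl(\gamma-\kappa-a^TH(I-K'H)^{-1}b\bigr). \]
Both $F_0$ and $F_1$ are polynomials of degree less than $q$.

\smallskip\noindent\emph{The two implications.}
Given an integer solution of \eqref{eq:bil}, take $\kappa=0$ and $K'=0$. Then $F=1$, so $A_K$ is nilpotent. Thus $p^{N-2}SA_KS^{-1}$ is a nilpotent integer matrix congruent to $M$ modulo $p^N$.

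Conversely, suppose that $M+p^N\Delta$ has split characteristic polynomial, with $\Delta\in\M_n(\Zp)$. Then so does $A+p^2S^{-1}\Delta S$. This matrix is integral, and it reduces modulo $p$ to $A_K$ for some $K$. Hence $F$ splits over $\Fp$, with non-zero roots.

If $F_1\neq0$ over $\Fp$, then $\deg F\geq d$. So some root $\alpha\in\Fp^\times$ has multiplicity at least $d/(p-1)\geq2q$. With $z=y-\alpha$ we have $y^d=(\alpha+z^q)^{2p+1}$, and therefore
\[ 0\equiv F\equiv(F_0+\alpha^{2p+1}F_1)+\alpha^{2p}z^qF_1\pmod{z^{2q}}. \]
The right side has degree at least $q$ and less than $2q$, a contradiction. So $F_1=0$. Since $F_0(0)=1$ and $y^s$ divides $H$, this gives $\gamma-\kappa\equiv a^THb\pmod{y^{2s}}$. Comparing coefficients solves \eqref{eq:bil} over $\Fp$.
\end{proof}

\subsection{Practicality}

Our bounds are asymptotic, and we have not implemented Algorithm~\ref{alg:main}. Its logarithmic factors are large. The iteration of \cite{KV} has small constants and is deterministic once the roots modulo $p$ are known. We expect it to remain faster on inputs of moderate size that meet its hypotheses.

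\begin{thebibliography}{BGKS23}
\bibitem[Ale05]{Ale} M.~Alekhnovich, \emph{Linear Diophantine equations over polynomials and soft decoding of Reed--Solomon codes}, IEEE Trans. Inform. Theory 51 (2005).
\bibitem[BGKS23]{BGKS} J.~Banks, J.~Garza-Vargas, Archit Kulkarni and N.~Srivastava, \emph{Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math. 23 (2023).
\bibitem[BNS13]{BNS} J.-D.~Bauch, E.~Nart and H.~D.~Stainsby, \emph{Complexity of OM factorizations of polynomials over local fields}, LMS J. Comput. Math. 16 (2013).
\bibitem[BCL06]{BCL} P.~B\"urgisser, F.~Cucker and M.~Lotz, \emph{Smoothed analysis of complex conic condition numbers}, J. Math. Pures Appl. 86 (2006).
\bibitem[CRV17]{CRV} X.~Caruso, D.~Roe and T.~Vaccon, \emph{Characteristic polynomials of $p$-adic matrices}, ISSAC 2017.
\bibitem[Col26]{Col} M.~J.~Colbrook, \emph{Deterministic regularisation of the nonsymmetric eigenproblem}, arXiv:2611.28614.
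\bibitem[Dem88]{Dem} J.~Demmel, \emph{The probability that a numerical analysis problem is difficult}, Math. Comp. 50 (1988).
\bibitem[FPR02]{FPR} D.~Ford, S.~Pauli and X.-F.~Roblot, \emph{A fast algorithm for polynomial factorization over $\Qp$}, J. Th\'eor. Nombres Bordeaux 14 (2002).
\bibitem[Fu04]{Fu} M.~Fu, \emph{Pole placement via static output feedback is NP-hard}, IEEE Trans. Automat. Control 49 (2004).
\bibitem[GG13]{GG} J.~von zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem[GS92]{GS} J.~von zur Gathen and V.~Shoup, \emph{Computing Frobenius maps and factoring polynomials}, Comput. Complexity 2 (1992).
\bibitem[GMN12]{GMN} J.~Gu\`ardia, J.~Montes and E.~Nart, \emph{Newton polygons of higher order in algebraic number theory}, Trans. Amer. Math. Soc. 364 (2012).
\bibitem[Kul19]{Kul} Avinash Kulkarni, \emph{Solving $p$-adic polynomial systems via iterative eigenvector algorithms}, arXiv:1907.03740.
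\bibitem[KV20]{KV} Avinash Kulkarni and T.~Vaccon, \emph{Super-linear convergence in the $p$-adic QR-algorithm}, arXiv:2009.00129.
\bibitem[NRS17]{NRS} V.~Neiger, J.~Rosenkilde and \'E.~Schost, \emph{Fast computation of the roots of polynomials over the ring of power series}, ISSAC 2017.
\bibitem[PW22]{PW} A.~Poteaux and M.~Weimann, \emph{Local polynomial factorisation: improving the Montes algorithm}, ISSAC 2022; arXiv:2607.02153.
\bibitem[R\'ed73]{Red} L.~R\'edei, \emph{Lacunary Polynomials over Finite Fields}, North-Holland, 1973.
\bibitem[Sch73]{Scho} A.~Sch\"onhage, \emph{Unit\"are Transformationen gro\ss er Matrizen}, Numer. Math. 20 (1973).
\bibitem[Sch68]{Schw} H.~R.~Schwarz, \emph{Tridiagonalization of a symmetric band matrix}, Numer. Math. 12 (1968).
\bibitem[Sto00]{Sto} A.~Storjohann, \emph{Algorithms for matrix canonical forms}, Ph.D. thesis, ETH Z\"urich, 2000.
\bibitem[Wil72]{Wil} J.~H.~Wilkinson, \emph{Note on matrices with a very ill-conditioned eigenproblem}, Numer. Math. 19 (1972).
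\end{thebibliography}

\end{document}
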